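# The Marginal Value of a Query in the Bayesian Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian thresholding bandit problem (BTBP), a policy spends $Q$ adaptive queries on $n$ Bernoulli arms and then guesses which means exceed $1/2$. We ask how far the optimal expected accuracy $\mathrm{OPT}(Q)$ can fall when $k$ queries are taken away, and we determine the worst case up to universal constants for all $Q\ge 2n$. It is $\Theta(k/Q)$ over independent priors and $\Theta(\min\{1,k\sqrt n/Q\})$ over arbitrary priors. Both upper bounds rest on a prior-free simulation: any algorithm for Bernoulli bandits, whatever its task, can be run with $k$ fewer queries while its output moves by at most $4k\sqrt n/Q$ in total variation on every instance. This extends sample amplification from i.i.d. data to adaptively collected data, at the optimal rate. The other ingredients are a variance bound for exactly optimal policies and a prior built from a random code.

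## 1 Introduction

The thresholding bandit problem asks a learner with a fixed sampling budget to decide which of $n$ arms have means above a threshold [Locatelli et al., 2016, Tao et al., 2019]. Its Bayesian version was introduced by Chen et al. [2015] as a model of crowd labeling. Each arm is a task, each query buys one worker's vote, and $\mathrm{OPT}(Q)$ is the best expected fraction of correct labels that $Q$ votes can buy.

Peng et al. [2020] gave a polynomial-time approximation scheme for the BTBP. Their analysis needs the curve $\mathrm{OPT}(\cdot)$ to be smooth. Working with uniform priors, they show in their Lemma 9 that
$$\mathrm{OPT}((1-\epsilon)Q)\ge \mathrm{OPT}(Q)-4\epsilon\qquad\text{when } Q\ge 1200\,\epsilon^{-4}\ln^3\epsilon^{-1}.$$
The argument caps the number of queries per arm and abandons a random set of arms. It bounds the value of a single query by $\tilde O(Q^{-1/4})$.

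How much can a query really be worth? A concave curve would give $\mathrm{OPT}(Q)-\mathrm{OPT}(Q-1)\le 1/(2Q)$, but the curve is not concave. For one arm with a uniform prior, its values at $Q=1,2,3$ are $3/4$, $3/4$ and $13/16$. With correlated arms, it is not even clear that the curve has no large jumps, since an adaptive policy might use all its earlier queries to prepare a decisive last one.

In this paper, we settle the question up to constant factors (Theorem 1). For arbitrary independent priors,
$$\mathrm{OPT}(Q)-\mathrm{OPT}(Q-k)\le 12k/Q,$$
with no condition on $n$, $Q$ or $k$. For correlated priors and $Q\ge2n$, the worst-case value of a query is larger by a factor $\Theta(\sqrt n)$. The upper bound for correlated priors holds for every objective and every instance: any bandit algorithm can skip $\Omega(Q/\sqrt n)$ of its queries almost undetectably (Theorem 2).

The proofs use three ideas. First, we answer one randomly timed query by repeating an old observation, and show that even an observer who knows the means can hardly notice. Second, we show that under independent priors the number of correct guesses of an optimal policy has variance $O(n)$, which removes the factor $\sqrt n$. Third, we encode the labels with a random code, so that the accuracy rises by a constant within a window of $O(Q/\sqrt n)$ queries.

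**Related Works on the Value of Additional Observations.** For i.i.d. data, the value of extra observations over all bounded decision problems was studied by Le Cam [1974], Helgeland [1982] and Mammen [1986]. In fixed dimension, adding $k$ observations to $Q$ is worth order $k/Q$. Axelrod et al. [2020, 2022] studied the same question under the name *sample amplification*. They showed that a sample from many $d$-dimensional families can be enlarged by a fraction $\Theta(1/\sqrt d)$.

One of their methods shuffles synthetic samples among the real ones and bounds a $\chi^2$-divergence, and our replay policy borrows this idea. Their procedures act on a sample of fixed size. Here each answer must be released before the next query is chosen, and the algorithm picks every arm's sample size after seeing the data. To our knowledge, the rate was not known in this setting.

Non-concavity of the value of information is discussed by Frazier and Powell [2010]. Hu and Frazier [2016] give Lagrangian bounds and an index heuristic for crowd labeling. Our variance bound uses the index of Gittins [1979] through the prevailing-charge argument of Weber [1992], in an undiscounted form similar to that of Dumitriu et al. [2003]. Our correlated prior uses threshold decoding [Shannon, 1957] and soft covering [Wyner, 1975, Cuff, 2016].

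**Organisation.** Section 2 sets up the model. Section 3 states and proves the results. Section 4 lists the questions that remain.

## 2 Bayesian Thresholding Bandits with General Priors

The vector of means $\theta\in[0,1]^n$ is drawn from a known prior $\mathcal D$, which may be any distribution. We call $\mathcal D$ *independent* if it is a product distribution. A query to arm $i$ returns a fresh bit with law $p_i$, where $p_i(1)=\theta_i$. The label of arm $i$ is $z_i=\mathbf 1\{\theta_i>1/2\}$.

A policy with budget $Q$ makes $Q$ adaptive queries and then produces an output. It may be randomized and may ignore answers, so we assume that it uses its whole budget. In the BTBP the output is a guess of each $z_i$, and $\mathrm{OPT}_{\mathcal D}(Q)$ is the largest expected fraction of correct guesses. It is non-decreasing in $Q$ and is attained by a deterministic policy.

### 2.1 Transcripts and Posteriors

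The *transcript* of a run is the sequence $S=(i_t,x_t)_{t\le Q}$ of queried arms and answers. For a deterministic policy, each transcript consistent with the policy has probability
$$P_\theta(S)=\prod_{t=1}^Q p_{i_t}(x_t).\tag{1}$$
The *record* of an arm is the string of its answers so far. By (1), an independent prior has an independent posterior, whose $i$-th factor depends only on the record of arm $i$. We write $\pi_i$ for the posterior probability that $z_i=1$.

### 2.2 Notations

For $1\le k\le Q$, let
$$\Delta_{\rm all}(n,Q,k)=\sup_{\mathcal D}\big(\mathrm{OPT}_{\mathcal D}(Q)-\mathrm{OPT}_{\mathcal D}(Q-k)\big),$$
and let $\Delta_{\rm ind}(n,Q,k)$ be the same supremum over independent priors. We drop the subscript $\mathcal D$ when the prior is fixed. Entropies are in bits. The binary entropy is $h$, and it satisfies $h(p)\ge4p(1-p)$.

We use two standard inequalities (see Boucheron et al. [2013]).

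- *Efron–Stein.* If $Y$ is a function of independent variables $X_1,\dots,X_n$, and $Y_i$ is any function of the variables other than $X_i$, then $\mathrm{Var}\,Y\le\sum_i\mathbb E(Y-Y_i)^2$.
- *Chernoff.* If $X$ is a sum of independent $[0,1]$-valued variables and $0<\delta<1$, then $\Pr[X\le(1-\delta)\mathbb EX]\le\exp(-\delta^2\,\mathbb EX/2)$.

## 3 The Marginal Value of a Query

This section proves the following two theorems.

**Theorem 1** *There is a universal constant $c_0>0$ such that the following hold for all $n\ge1$ and $1\le k\le Q$.*

1. *$\Delta_{\rm ind}(n,Q,k)\le 12k/Q$. If $Q\ge n$, then also $\Delta_{\rm ind}(n,Q,k)\ge k/(300Q)$.*
2. *If $Q\ge2n$, then*
$$c_0\min\Big\{1,\frac{k\sqrt n}{Q}\Big\}\le\Delta_{\rm all}(n,Q,k)\le\min\Big\{1,\frac{4k\sqrt n}{Q}\Big\}.$$

**Theorem 2** *Let $Q\ge 2n$ and $1\le k\le Q$. For every policy $f$ with budget $Q$ and arbitrary output, there is a policy $f'$ with budget $Q-k$ such that, for every $\theta\in[0,1]^n$, the outputs of $f$ and $f'$ are within total variation distance $4k\sqrt n/Q$. The policy $f'$ uses $f$ as a black box and performs $O(kQ)$ additional operations. No bound smaller than $c_0\min\{1,k\sqrt n/Q\}$ holds for all $f$, even if $f'$ may depend on $f$ arbitrarily.*

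The output in Theorem 2 may be the entire transcript. The theorem therefore also covers the probability that all labels are correct, best-arm identification, and any other bounded objective. Some lower bound on $Q$ is necessary. If $\theta$ is uniform on $\{0,1\}^n$, then $n$ queries determine its parity and $n-1$ queries reveal nothing about it.

Section 3.1 constructs the simulation. Section 3.2 proves concentration under independent priors, and Section 3.3 combines the two. Sections 3.4 and 3.5 construct the priors for the lower bounds. Section 3.6 assembles the theorems.

### 3.1 Replay Policy

We begin by saving a single query. Throughout this subsection $Q\ge3n/2$, and
$$m=\lceil Q/(3n)\rceil,\qquad r=Q-nm.$$
If $Q\le3n$ then $nm=n\le2Q/3$. Otherwise $nm\le Q/3+n\le2Q/3$. In both cases $r\ge Q/3$.

Call a query *late* if its arm has already been queried at least $m$ times. At most $nm$ queries are not late, so every transcript contains at least $r$ late queries.

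**Definition 1** *Let $f$ have budget $Q$. Its* replay policy *$\tilde f$ draws $J$ uniformly from $\{1,\dots,r\}$ and runs $f$. It answers the $J$-th late query of $f$ with a uniformly random earlier answer of the same arm, and passes every other query to the real arms. It returns the output of $f$.*

The policy $\tilde f$ always makes exactly $Q-1$ real queries. Let $\tilde P_\theta$ be the law of the transcript that $f$ sees inside $\tilde f$. The main lemma of this subsection says that this law is close to the true one.

**Lemma 3** *For every deterministic $f$ and every $\theta$, the law $\tilde P_\theta$ has a density $L$ with respect to $P_\theta$, and*
$$\mathbb E_{P_\theta}(L-1)^2\le 36n/Q^2.$$

The difficulty is that $f$ may concentrate its queries on arms whose past answers are unrepresentative, and replaying from such arms is conspicuous. We first bound how much of this is possible.

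Suppose arm $i$ has been queried $s_i$ times and has returned $x$ exactly $a_i(x)$ times. Define
$$W_i=\sum_{x:\,p_i(x)>0}\frac{(a_i(x)-s_ip_i(x))^2}{p_i(x)}.$$
Let $s^{(t)}$ and $W^{(t)}$ be the values of $s_{i_t}$ and $W_{i_t}$ just before query $t$.

**Lemma 4** *Under $P_\theta$, we have $\ \mathbb E\sum_{t\text{ late}}W^{(t)}/(s^{(t)})^2\le4n$.*

*Proof.* A query to arm $i$ changes $a_i(x)-s_ip_i(x)$ by an amount with conditional mean zero and variance $p_i(x)(1-p_i(x))$. Hence it raises $W_i$ in conditional expectation by
$$\sum_{x:\,p_i(x)>0}(1-p_i(x))\le1.\tag{2}$$

Consider the potential $\Phi=\sum_iW_i/\max\{s_i,m\}$, which starts at zero and is never negative. A query that is not late raises $\Phi$ in conditional expectation by at most $1/m$. A late query, with $s=s^{(t)}\ge m$ and $W=W^{(t)}$, raises it by at most
$$\frac{W+1}{s+1}-\frac Ws=\frac1{s+1}-\frac{W}{s(s+1)}\le\frac1{m+1}-\frac m{m+1}\cdot\frac W{s^2}.$$
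At most $nm$ queries are not late, so the positive terms total at most
$$\frac Q{m+1}+nm\Big(\frac1m-\frac1{m+1}\Big)=\frac{Q+n}{m+1}.$$
Since the final potential has nonnegative expectation,
$$\mathbb E\sum_{t\text{ late}}\frac{W^{(t)}}{(s^{(t)})^2}\le\frac{Q+n}m\le4n.\qquad\square$$

*Proof of Lemma 3.* For a late query $t$, let $\hat p_t$ be the empirical law of the earlier answers of arm $i_t$. Let $t_1<\dots<t_r$ be the first $r$ late queries of a transcript $S$. Conditioning on $J$ gives
$$\tilde P_\theta(S)=\frac1r\sum_{j=1}^r\hat p_{t_j}(x_{t_j})\prod_{t\ne t_j}p_{i_t}(x_t).\tag{3}$$

Suppose $P_\theta(S)=0$, and take the first $t$ with $p_{i_t}(x_t)=0$. The answer $x_t$ has not occurred earlier on arm $i_t$, so it cannot be replayed either. Thus every term of (3) vanishes, and the density $L$ exists.

Let $\xi_t=\hat p_t(x_t)/p_{i_t}(x_t)-1$ if $t\in\{t_1,\dots,t_r\}$, and let $\xi_t=0$ otherwise. Dividing (3) by (1) gives
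$$L-1=\frac1r\sum_{t=1}^Q\xi_t.$$
Whether $t\in\{t_1,\dots,t_r\}$ is determined by the answers before query $t$. On this event, under $P_\theta$, the law $\hat p_t$ is supported within the support of $p_{i_t}$. Therefore $\xi_t$ has conditional mean zero and conditional second moment
$$\sum_{x:\,p_{i_t}(x)>0}\frac{(\hat p_t(x)-p_{i_t}(x))^2}{p_{i_t}(x)}=\frac{W^{(t)}}{(s^{(t)})^2}.$$
The $\xi_t$ are martingale differences, hence orthogonal. Lemma 4 now gives $\mathbb E(L-1)^2\le4n/r^2\le36n/Q^2$. $\square$

### 3.2 Concentration of the Optimal Policy

In this subsection the prior is independent. For a record $v$ of positive probability, let $v^+$ be the random record after one more query to that arm.

**Definition 2** *A* score *assigns a number $g_i(v)\in[0,1]$ to each record $v$ of each arm $i$, in such a way that $\mathbb E[g_i(v^+)\mid v]\ge g_i(v)$. The* total score *$G$ of a run is the sum of the scores of the $n$ final records. We write $V(Q)$ for the maximum of $\mathbb EG$ over policies with budget $Q$.*

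The function $V$ is non-decreasing. Since $\pi_i$ is a martingale, every convex $[0,1]$-valued function of $\pi_i$ is a score.

An adaptive policy can correlate the final records strongly, so $\mathrm{Var}\,G$ can be of order $n^2$. The next lemma shows that an optimal policy does not do this.

**Lemma 5** *Fix a score and a deterministic policy with budget $Q$.*

1. *For every $\beta>0$, $\Pr[G>V(Q)+1+\beta]\le6n/\beta^2$.*
2. *If $\mathbb EG=V(Q)$, then $\mathrm{Var}\,G\le12n$.*

We derive it from a concentrated upper bound on $G$.

**Lemma 6** *For every deterministic policy with budget $Q$, there is a random variable $Z\ge G$ with $\mathbb EZ\le V(Q)+1$ and $\sqrt{\mathrm{Var}\,Z}\le(1+\sqrt2)\sqrt n$.*

*Proof.* Draw the first $Q$ answers of every arm in advance. These $n$ strings are independent.

*Charges.* This step follows Weber's construction. Fix an arm and omit its index. For a record $v$, consider stopping rules that make $\tau\le Q-|v|$ further queries to the arm, and write $v_\tau$ for the resulting record. For $\lambda\ge0$ define
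$$u(v,\lambda)=\max_{\tau\ge0}\mathbb E[g(v_\tau)-\lambda\tau],\qquad \gamma(v)=\max_{\tau\ge1}\frac{\mathbb E\,g(v_\tau)-g(v)}{\mathbb E\,\tau},$$
with $\gamma(v)=0$ when $|v|=Q$. Then $\gamma(v)\ge0$ and $g(v)\le u(v,\lambda)\le1$. Comparing $\tau=0$ with the best $\tau\ge1$ shows that
$$u(v,\lambda)=\begin{cases}g(v)&\text{if }\lambda\ge\gamma(v),\\ \mathbb E[u(v^+,\lambda)\mid v]-\lambda&\text{if }\lambda\le\gamma(v)\text{ and }|v|<Q.\end{cases}\tag{4}$$

Let the *charge* $c(v)$ be the minimum of $\gamma$ over all prefixes of $v$, including the empty prefix and $v$ itself. Put $w(v)=u(v,c(v))$.

If $v$ is empty, or if its last answer strictly lowered the charge, then $c(v)=\gamma(v)$ and hence $w(v)=g(v)$. Moreover, $u(v^+,c(v))=w(v^+)$ always holds. Indeed, either the charge is unchanged, or it drops and both sides equal $g(v^+)$. Since $c(v)\le\gamma(v)$, equation (4) yields
$$\mathbb E[w(v^+)\mid v]=w(v)+c(v)\qquad(|v|<Q).\tag{5}$$

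*Definition of $Z$.* Say that a query made at record $v$ pays $c(v)$. The string of each arm determines a non-increasing list of $Q$ charges, one for each possible query. Let $Y$ be the sum of the $Q$ largest of these $nQ$ charges, and let $G_0$ be the total score of the empty records. By (5), every policy satisfies
$$\sum_iw_i(\text{final record of }i)=G_0+(\text{total payment})+M,\tag{6}$$
where $M$ is a sum of martingale differences, one per query. The total payment is at most $Y$, and $w_i\ge g_i$. Hence $Z=G_0+Y+M$ satisfies $Z\ge G$. Its mean $G_0+\mathbb EY$ does not depend on the policy.

*The mean.* Consider the policy that always queries an arm of largest current charge, and stays with the same arm whenever it can. It merges $n$ non-increasing lists, so it pays exactly $Y$. It leaves an arm only immediately after that arm's charge has strictly dropped. Thus $w_i=g_i$ at the end for every arm except possibly the last one queried. Applying (6) to this policy gives $V(Q)\ge G_0+\mathbb EY-1=\mathbb EZ-1$.

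*The variance.* By (5), a query at record $v$ contributes to $M$ an increment of conditional variance
$$\mathbb E[w(v^+)^2\mid v]-(w(v)+c(v))^2\le\mathbb E[w(v^+)^2\mid v]-w(v)^2.$$
These bounds telescope in expectation. Since $0\le w_i\le1$, we get $\mathbb EM^2\le n$.

Next, let $v_0,\dots,v_Q$ be the prefixes of the string of arm $i$, and let $\Gamma_i=\sum_{s<Q}c(v_s)$. By (5),
$$\mathbb E\Big[\sum_{s\le s'<Q}c(v_{s'})\,\Big|\,v_s\Big]=\mathbb E[w(v_Q)\mid v_s]-w(v_s)\le1.$$
Consequently
$$\mathbb E\Gamma_i^2\le2\,\mathbb E\sum_{s<Q}c(v_s)\sum_{s\le s'<Q}c(v_{s'})\le2\,\mathbb E\Gamma_i\le2.$$
Let $Y_i$ be the value of $Y$ when the charges of arm $i$ are replaced by zeros. Then $0\le Y-Y_i\le\Gamma_i$, so the Efron–Stein inequality gives $\mathrm{Var}\,Y\le2n$. The standard deviation of $Z$ is at most the sum of those of $Y$ and $M$, which proves the lemma. $\square$

*Proof of Lemma 5.* Part 1 is Chebyshev's inequality for $Z$, because $(1+\sqrt2)^2<6$.

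For part 2, let $Z'=\min\{Z,n\}$. Truncation does not increase variance. We have $0\le Z'-G\le n$, and optimality gives $\mathbb E[Z'-G]\le1$. Hence $\mathbb E(Z'-G)^2\le n$, and
$$\sqrt{\mathrm{Var}\,G}\le\sqrt{\mathrm{Var}\,Z'}+\sqrt n\le(2+\sqrt2)\sqrt n\le\sqrt{12n}.\qquad\square$$

### 3.3 Smoothness under Independent Priors

The accuracy lost by replaying is a covariance, and Lemmas 3 and 5 control its two factors.

**Lemma 7** *For every independent prior and every $Q\ge1$, $\ \mathrm{OPT}(Q)-\mathrm{OPT}(Q-1)\le11/Q$.*

*Proof.* Use the score $g_i=|2\pi_i-1|$. Let $R$ be the number of correct guesses when each arm receives its more probable label. Then $\mathbb E[R\mid S]=(n+G)/2$, so
$$\mathrm{OPT}(Q)=\frac12+\frac{V(Q)}{2n}.$$
Dropping the last query changes $G$ by at most $1$. If $Q<3n/2$, the loss in accuracy is therefore at most $1/(2n)<11/Q$.

Now let $Q\ge3n/2$, and let $f$ be a deterministic policy attaining $V(Q)$. Given $S$, the labels are independent, so $\mathrm{Var}(R\mid S)\le n/4$. Lemma 5 gives
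$$\mathrm{Var}\,R\le\frac n4+\frac{\mathrm{Var}\,G}4\le\frac{13n}4.$$
Both $R$ and the density $L$ are functions of $(\theta,S)$. Take expectations over $\theta\sim\mathcal D$ and $S\sim P_\theta$. The replay policy makes $\mathbb E[LR]$ correct guesses on average, and $\mathbb EL=1$. By Cauchy–Schwarz and Lemma 3,
$$n\big(\mathrm{OPT}(Q)-\mathrm{OPT}(Q-1)\big)\le\mathbb E[(1-L)(R-\mathbb ER)]\le\frac{6\sqrt n}Q\sqrt{\frac{13n}4}\le\frac{11n}Q.\qquad\square$$

### 3.4 Two-Point Priors

We turn to lower bounds. It is enough to find a steep stretch of some curve anywhere to the right of $Q$.

**Lemma 8** *Let $k\le Q\le Q_1<Q_2$. For every prior $\mathcal D$,*
$$\Delta_{\rm all}(n,Q,k)\ge\frac{\mathrm{OPT}_{\mathcal D}(Q_2)-\mathrm{OPT}_{\mathcal D}(Q_1)}{\lceil(Q_2-Q_1)/k\rceil}.$$
*If $\mathcal D$ is independent, the same holds for $\Delta_{\rm ind}$.*

*Proof.* Let $T\ge k$. Take any prior $\mathcal P$ and an optimal policy for it with budget $T+1$. Let $\mathcal P_x$ be the posterior after the first query of this policy returns $x$. A policy with a smaller budget can begin with the same query, so
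$$\mathrm{OPT}_{\mathcal P}(T+1)=\mathbb E_x\mathrm{OPT}_{\mathcal P_x}(T),\qquad\mathrm{OPT}_{\mathcal P}(T+1-k)\ge\mathbb E_x\mathrm{OPT}_{\mathcal P_x}(T-k).$$
If $\mathcal P$ is independent, so is $\mathcal P_x$. Hence $\Delta_{\rm all}(n,T,k)$ and $\Delta_{\rm ind}(n,T,k)$ are non-increasing in $T$. Now cover $[Q_1,Q_2]$ by consecutive intervals of length $k$ starting at $Q_1$, and add the increments. $\square$

For $N\le Q$, the *reference model* has $N$ arms with means
$$\theta_i=\frac{1+\eta\sigma_i}2,\qquad\eta=\sqrt{\frac N{8Q}},\qquad\sigma\text{ uniform on }\{\pm1\}^N.$$
From here on, $G$ and $V$ refer to this model with the score $g_i=1-h(\pi_i)$. For a deterministic policy, $\mathbb EG$ is the mutual information between $\sigma$ and the transcript.

**Lemma 9** *In the reference model, $\mathrm{OPT}(Q)\le0.75$, $\ \mathrm{OPT}(65Q)\ge0.98$, and $V(65Q)-V(Q)\ge N/2$.*

*Proof.* Given the past, an answer carries at most $1-h((1+\eta)/2)\le\eta^2$ bits about $\sigma$. The chain rule gives $V(Q)\le Q\eta^2=N/8$.

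Since $h(\pi_i)=h(\max\{\pi_i,1-\pi_i\})$, Jensen's inequality gives, for every budget $T$,
$$V(T)\ge N\big(1-h(\mathrm{OPT}(T))\big).\tag{7}$$
As $1-h(0.75)>1/8$, it follows that $\mathrm{OPT}(Q)\le0.75$.

With budget $65Q$, we can query each arm $s\ge64Q/N$ times. By Hoeffding's inequality, a majority vote errs with probability at most $e^{-s\eta^2/2}\le e^{-4}<0.02$. Thus $\mathrm{OPT}(65Q)\ge0.98$, and (7) gives $V(65Q)\ge0.85N$. $\square$

### 3.5 Coded Priors

Correlations can compress a constant gain in accuracy into a much shorter stretch.

**Lemma 10** *Let $Q\ge n\ge3\cdot10^6$. There are a prior on $n$ arms and budgets $Q\le Q_1<Q_2$ such that*
$$Q_2-Q_1=O(Q/\sqrt n),\qquad\mathrm{OPT}(Q_1)\le0.79,\qquad\mathrm{OPT}(Q_2)\ge0.98.$$

We first choose the budgets. Take the reference model with $N=\lfloor n/2\rfloor$, and set
$$\beta=100\sqrt N,\qquad B=\lfloor\sqrt N/1200\rfloor\ge1,\qquad K=\lceil64Q/B\rceil=O(Q/\sqrt n).$$
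The $B$ consecutive intervals of length $K$ starting at $Q$ cover $[Q,65Q]$. By Lemma 9, one of them, $[Q_1,Q_2]$, satisfies $V(Q_2)-V(Q_1)\ge N/(2B)\ge6\beta$. Let $\ell=\lceil V(Q_1)+1+3\beta\rceil$. Then
$$V(Q_1)+1+\beta\le\ell-2\beta,\qquad\ell+2\beta\le V(Q_2).\tag{8}$$

**Definition 3** *Let $C_0$ and $C_1$ be lists of $2^\ell$ words in $\{\pm1\}^N$ each. Their* coded prior *draws a uniform bit $b$ and a uniform entry $\sigma$ of $C_b$. The first $N$ arms, called* code arms*, have means $(1+\eta\sigma_i)/2$. The remaining arms, called* silent arms*, have mean $1/2+b/(100Q_1)$.*

Every silent arm has label $b$, but querying it reveals almost nothing. We choose all entries of both lists independently and uniformly, and then fix a good outcome.

For a product distribution $\mu$ on $\{\pm1\}^N$, define
$$\iota_\mu(\sigma)=\log_2\big(2^N\mu(\sigma)\big),\qquad I(\mu)=\mathbb E_{\sigma\sim\mu}\,\iota_\mu(\sigma).$$
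The coordinates are independent and $p\log_2^2p<3/2$ on $[0,1]$, so
$$\mathrm{Var}_{\sigma\sim\mu}\,\iota_\mu(\sigma)\le3N.\tag{9}$$

For a deterministic policy on the code arms, let $P_*$ be the law of its transcript in the reference model, and let $\mu_S$ be the reference posterior of $\sigma$. Then $G=I(\mu_S)$, and Bayes' rule reads
$$\Pr[S\mid\sigma]=2^N\mu_S(\sigma)\,P_*(S).\tag{10}$$

**Lemma 11** *With probability at least $0.9$ over the lists, the coded prior has $\mathrm{OPT}(Q_2)\ge0.98$.*

*Proof.* Run a deterministic policy attaining $V(Q_2)$ on the code arms, without looking at the lists. If exactly one list entry $\sigma'$ satisfies $\iota_{\mu_S}(\sigma')\ge\ell+\beta$, output the labels determined by that entry and its list. Otherwise guess arbitrarily.

Averaged over the lists, $(\sigma,S)$ has the reference law. By (9) and Lemma 5, $\iota_{\mu_S}(\sigma)$ has mean $V(Q_2)$ and variance at most $3N+12N$. By (8) and Chebyshev's inequality, the true entry fails the test with probability at most $15N/\beta^2=0.0015$.

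Every other entry is uniform and independent of $S$. By Markov's inequality, it passes with probability at most $2^{-\ell-\beta}$. The average probability of a decoding error is therefore at most $0.0015+2^{1-\beta}\le0.002$. By Markov's inequality again, with probability at least $0.9$ the lists have decoding error at most $0.02$. Correct decoding gives all $n$ labels. $\square$

With budget $Q_1$, a policy could adapt its queries to the lists. The next lemma handles this by covering every sufficiently uncertain posterior at once.

**Lemma 12** *With probability at least $1/2$ over the lists, the following holds for both $b\in\{0,1\}$ and every product distribution $\mu$ with $I(\mu)\le\ell-2\beta$:*
$$2^{-\ell}\sum_{\sigma\in C_b}2^N\mu(\sigma)\ge0.9.$$

*Proof.* Given such a $\mu$, round its $2N$ marginal probabilities down to multiples of $N^{-2}$. Their product is a measure $\nu\le\mu$ of total mass at least $(1-2/N^2)^N\ge1-2/N$. At most $(N^2+1)^{2N}$ measures $\nu$ arise in this way. Put
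$$\varphi_\nu(\sigma)=\min\{2^N\nu(\sigma),\,2^{\ell-\beta}\}\le2^N\mu(\sigma).$$

By (9), the set $A=\{\sigma:\iota_\mu(\sigma)\le\ell-\beta\}$ has $\mu(A)\ge1-3N/\beta^2$. On $A$ we have $\varphi_\nu=2^N\nu$. The mean of $\varphi_\nu$ at a uniform word is therefore at least
$$\nu(A)\ge\mu(A)-2/N\ge0.99.$$

Apply the Chernoff bound with $\delta=0.05$ to the $2^\ell$ variables $\varphi_\nu(\sigma)/2^{\ell-\beta}$, $\sigma\in C_b$. Their sum has mean at least $0.99\cdot2^\beta$. So the average of $\varphi_\nu$ over $C_b$ is below $0.9$ with probability at most $\exp(-2^\beta/1000)$. A union bound over $b$ and $\nu$ gives a failure probability of at most
$$2(N^2+1)^{2N}\exp\big(-2^{100\sqrt N}/1000\big)<1/2.\qquad\square$$

*Proof of Lemma 10.* Fix lists satisfying the conclusions of Lemmas 11 and 12. It remains to bound $\mathrm{OPT}(Q_1)$.

Take any policy with budget $Q_1$, and regard its guess for one silent arm as a guess of $b$. Replace all answers from silent arms by private fair coins. By coupling, this changes the error probability by at most $Q_1/(100Q_1)=0.01$.

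Now condition on all private coins, and pad the policy to exactly $Q_1$ queries on the code arms. By (10) and Lemma 12, every transcript with $G\le\ell-2\beta$ satisfies $\Pr[S\mid b]\ge0.9P_*(S)$ for both values of $b$. By (8) and Lemma 5, these transcripts have $P_*$-probability at least $1-6N/\beta^2$. Any guess of $b$ thus errs with probability at least
$$\frac12\sum_S\min_b\Pr[S\mid b]\ge0.45\,(1-0.0006)>0.44.$$
The original policy therefore mislabels each silent arm with probability at least $0.43$. At least half of the arms are silent, so $\mathrm{OPT}(Q_1)\le1-0.215<0.79$. $\square$

### 3.6 Proofs of the Main Theorems

*Proof of Theorem 2 (construction).* If $k>Q/4$, the stated bound exceeds $1$ and there is nothing to prove. Otherwise let $f_0=f$, and let $f_{j+1}$ be the replay policy of $f_j$ for $0\le j<k$. These policies are defined because $f_j$ has budget $Q-j\ge3Q/4\ge3n/2$.

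Condition on the private randomness of $f_j$, so that its output is a function of its transcript. By Lemma 3, the outputs of $f_j$ and $f_{j+1}$ are within total variation distance
$$\tfrac12\mathbb E|L-1|\le\frac{3\sqrt n}{Q-j}\le\frac{4\sqrt n}Q.$$
Averaging over that randomness preserves the bound. The triangle inequality proves the claim for $f'=f_k$. Each of the $k$ layers keeps two counters per arm and does a constant number of operations per query. $\square$

*Proof of Theorem 1.* For the upper bound in part 1, we may assume $k\le Q/12$. Summing Lemma 7 then gives $\Delta_{\rm ind}\le11k/(Q-k)\le12k/Q$. For the lower bound, Lemmas 8 and 9 with $N=n$ give
$$\Delta_{\rm ind}(n,Q,k)\ge\frac{0.23}{\lceil64Q/k\rceil}\ge\frac{0.23\,k}{65\,Q}\ge\frac k{300\,Q}.$$

The upper bound in part 2 follows by applying the construction of Theorem 2 to an optimal policy, since accuracy lies in $[0,1]$. If $n\ge3\cdot10^6$, Lemmas 8 and 10 give
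$$\Delta_{\rm all}(n,Q,k)\ge\frac{0.19}{\lceil K/k\rceil}\ge0.095\min\{1,k/K\},\qquad K=O(Q/\sqrt n).$$
For smaller $n$, the bound $\Delta_{\rm all}\ge\Delta_{\rm ind}\ge k/(300Q)$ suffices once $c_0$ is small enough. $\square$

*Proof of Theorem 2 (optimality).* Suppose every policy with budget $Q$ can be simulated with budget $Q-k$ to within distance $\delta$ for all $\theta$. Applying this to the optimal policy of each prior gives $\Delta_{\rm all}(n,Q,k)\le\delta$. Theorem 1 then forces $\delta\ge c_0\min\{1,k\sqrt n/Q\}$. $\square$

The construction uses binary answers only in (2). For arms with $d$ possible answers, the right side of (2) becomes $d-1$, and the same proof gives distance at most $4k\sqrt{n(d-1)}/Q$.

Peng et al. use smoothness to pay for buffering queries. With Theorem 2, their buffering idea applies to every bandit algorithm, and gives a number of rounds that does not depend on the budget.

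**Corollary 13** *Let $0<\epsilon\le1$. Every policy with budget $Q$ can be simulated to within total variation distance $\epsilon$, for every $\theta$, using at most $Q$ queries made in at most $8n^{3/2}/\epsilon$ non-adaptive batches.*

*Proof.* Let $q=\lfloor\epsilon Q/(4n^{3/2})\rfloor$. If $q=0$, use one batch per query. Otherwise $Q\ge4n$, and Theorem 2 gives an $\epsilon$-close policy $f'$ with budget $Q-nq$.

Keep a buffer of unused answers for each arm, and serve $f'$ from the buffers. Whenever it requests an empty buffer, use one batch to fill all buffers to size $q$. At most $nq$ answers are left unused, so at most $Q$ queries are made. Between consecutive batches $f'$ consumes at least $q$ answers. The number of batches is thus at most $1+(Q-nq)/q\le Q/q\le8n^{3/2}/\epsilon$. $\square$

## 4 Conclusion and Future Work

For $Q\ge2n$, the $Q$-th query in the BTBP is worth $\Theta(1/Q)$ in the worst case under independent priors, and $\Theta(\sqrt n/Q)$ under arbitrary priors. The larger rate is also the cost of removing one query from an arbitrary bandit algorithm. Repeating one old observation at a random time attains both rates.

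Three questions remain. First, we did not optimize constants. The constant in Lemma 7 cannot be below $1/2$, as the uniform prior on $\{0,1\}^n$ with $Q=n$ shows, and we do not know whether $1/2$ is correct. Second, the optimal simulation error for $n<Q<2n$ is not fully determined. Third, Theorem 2 bounds the marginal value of a query by $O(\sqrt n/Q)$ when the objective is to label all arms correctly. It would be interesting to know whether independence lowers this to $O((1+\log n)/Q)$.
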